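# Optimal Memory for Streaming Training of Robust Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares can be solved in one pass over the data with memory that barely depends on the target accuracy. For its robust counterpart, $\ell_p$ regression with $1\le p<2$, the memory of known few-pass algorithms grows polynomially in $1/\epsilon$. Known lower bounds explain this growth for estimating the loss, but not for finding a model. We determine the memory needed to find a $(1+\epsilon)$-optimal model from a stream of rows, in every dimension $d\ge C\log(1/\epsilon)$. For fixed $1<p<2$ and any fixed number $r$ of passes, it is $\tilde\Theta(d^2\epsilon^{-1/r})$ bits. For least absolute deviations ($p=1$) in one pass, it is $\tilde\Theta(d^2\epsilon^{-2})$ bits. Our algorithm averages many coarse, unbiased coresets. Our multi-pass lower bound shows that a regression solver can evaluate a deep random network, and then eliminates passes one at a time with a transportation inequality.

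## 1 Introduction

When a training set does not fit in memory, a learner must read it sequentially and keep a summary. The cost of training is then measured by the size of the summary and the number of passes.

We study these costs for $\ell_p$ regression. Rows $(a_i,b_i)\in\mathbb R^d\times\mathbb R$ arrive in arbitrary order, and the learner must output $\hat x$ with
$$F(\hat x)\le(1+\epsilon)F_*,\qquad F(x)=\sum_{i=1}^n|\langle a_i,x\rangle-b_i|^p,\qquad F_*=\min_xF(x).\tag{1}$$

For $p=2$, the normal equations fit in $\tilde O(d^2)$ bits. For $p<2$, which is less sensitive to outliers, the standard method keeps a weighted subset of rows that preserves $F$ everywhere. This takes $\tilde O(d^2/\epsilon^2)$ bits. The factor $\epsilon^{-2}$ is necessary for *evaluating* $F$ (Li, Wang & Woodruff, 2021). However, training only requires a minimizer. To our knowledge, no lower bound for (1) on row streams grew polynomially in $1/\epsilon$, even for one pass.

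Three obstacles stand in the way of a tight answer. First, preserving loss values is wasteful, so an optimal algorithm needs a different guarantee. Second, a hard instance must reveal its information through the location of the minimizer. Third, the usual source of multi-pass lower bounds is pointer chasing, where a pointer has only logarithmically many bits. A tight bound must make the learner pay for $d$ bits per row in every pass.

We overcome the first obstacle with *Averaged Residual Coresets* (ARC). In each pass, ARC stores one gradient and $k$ independent coresets of constant accuracy, and reduces the excess loss by a factor of order $k$. This gives $\tilde O(d^2\epsilon^{-1/r})$ bits in $r$ passes for $1<p<2$.

Our main result is that no algorithm does better, in either $d$ or $\epsilon$, beyond logarithmic factors. We also prove that the standard $\tilde O(d^2/\epsilon^2)$ bound is optimal for $p=1$ in one pass. The one-pass exponent of $1/\epsilon$ is therefore $2$ at $p=1$, $1$ on $(1,2)$, and $0$ at $p=2$.

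## 2 Related Work

Lewis weight sampling preserves $F$ with $\tilde O(d/\epsilon^2)$ rows (Bourgain et al., 1989; Cohen & Peng, 2015), and merge-and-reduce maintains such a sample in a stream. For $1<p<2$, Musco et al. (2022) showed that $\tilde O(d/\epsilon)$ sampled rows suffice to find a minimizer, and Chen et al. (2022) gave an online version. The case $r=1$ of our upper bound is thus essentially known.

Iterative refinement (Adil et al., 2019), combined with the sparsifiers of Jambulapati et al. (2024), reaches high accuracy in logarithmically many rounds. ARC uses the same decomposition of the loss, which is related to variance reduction (Johnson & Zhang, 2013). It also uses recursive leverage score sampling (Cohen et al., 2015; Woodruff & Yasuda, 2023) and the stability argument of Shalev-Shwartz et al. (2009).

On the lower bound side, Dagan et al. (2019) proved $\Omega(d^2)$ for streaming least squares. Li, Wang & Woodruff (2021) proved $\tilde\Omega(d/\epsilon^2)$ for evaluating $F$. We borrow their use of the nonvanishing Fourier spectrum of $|t|^p$. Li, Lin & Woodruff (2023) proved regression lower bounds of order $d^2+d/\epsilon$ for $1<p\le2$ and $d^2+d/\epsilon^2$ for $p=1$. There the matrix is a sum of shares, a harder model in which even $p=2$ costs $1/\epsilon$. Andoni et al. (2020) studied the gap between evaluation and optimization for SVMs.

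Our induction over passes follows Nisan & Wigderson (1993) and Guha & McGregor (2008). We replace their pointers by layers of random Fourier features (Rahimi & Recht, 2007), and we measure the learner's knowledge in transportation distance.

## 3 Averaged Residual Coresets (ARC)

We first split the loss into an affine part and a remainder. We then build an unbiased coreset for the remainder and combine independent copies of it. In this section, $1<p<2$, $\phi(t)=|t|^p$ and $\Gamma=\log_2(nd/\epsilon)$. Throughout, $C$ and $c$ are positive constants that depend only on $p$ and $r$.

### 3.1 Separating the Gradient from the Remainder

Give each row an *anchor* $\rho_i$, a guess of its optimal residual, and put
$$t_i(x)=\langle a_i,x\rangle-b_i-\rho_i,\qquad D_i(t)=\phi(\rho_i+t)-\phi(\rho_i)-\phi'(\rho_i)t .$$
Then
$$F(x)=\ell(x)+\sum_iD_i(t_i(x)),$$
where $\ell$ is affine with gradient $\sum_i\phi'(\rho_i)a_i$.

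In the first pass, all anchors are zero. Later passes use the previous solution $\hat x$ and a unit $\upsilon>0$. Let $z_i$ be $\phi'(\langle a_i,\hat x\rangle-b_i)/\upsilon$ rounded toward zero to an integer, and define $\rho_i$ by $\phi'(\rho_i)=\upsilon z_i$. The integer vector $\sum_i z_ia_i$ then determines $\nabla\ell$ exactly.

Two rows are in the same *class* if their numbers $|z_i|$ have the same binary length. Rows with anchor zero form their own class.

### 3.2 An Unbiased Coreset in One Pass

Let $\eta=c\Gamma^{-21}$ and $L=\lceil\log_2n\rceil$. Each class has buffers at levels $0,\dots,L$, and new rows enter at level $0$.

When a buffer below level $L$ holds more than $(d+1)/\eta$ rows, it evicts the row whose vector $(a_i,b_i+\rho_i)$ has the smallest leverage score in that buffer. A fair coin decides whether this row is discarded or moves up one level. Level $L$ never evicts.

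At the end of the pass, a row at level $l$ has weight $w_i=2^l$, and a discarded row has weight $0$.

### 3.3 The ARC Algorithm

> **Algorithm 1: ARC**
>
> Set $k=\lceil C\epsilon^{-1/r}\rceil$. For each pass $j=1,\dots,r$:
> 1. Compute the anchors as the rows arrive, and accumulate $\nabla\ell$.
> 2. In parallel, build $k$ independent coresets $w^1,\dots,w^k$.
> 3. Let $\hat x$ be the least-norm minimizer of $\langle\nabla\ell,x\rangle+\frac1k\sum_{s=1}^k\sum_iw^s_iD_i(t_i(x))$.
> 4. If $j=1$, let $\hat F$ be the minimum value. Return $\hat x$ if $\hat F=0$. Otherwise set $\upsilon=(\epsilon/n)\hat F^{(p-1)/p}$.
>
> Return $\hat x$.

## 4 Memory Analysis of Streaming Regression

### 4.1 The Streaming Model

Entries are integers of $O(\Gamma)$ bits, and $0<\epsilon\le1/2$. An algorithm with memory $S$ keeps an $S$-bit state between rows and computes its output from the final state. Computation and random bits are free. It must satisfy (1) with probability at least $2/3$ on every stream. The notation $\tilde O,\tilde\Theta$ hides powers of $\Gamma$.

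### 4.2 Memory of ARC

**Theorem 1.** *Fix $1<p<2$ and $r\ge1$. ARC solves (1) in $r$ passes with $\tilde O(d^2\epsilon^{-1/r})$ bits.*

Preserving loss values to relative error $1/k$ costs a factor $k^2$ in memory. ARC pays only a factor $k$, because it treats each entire coreset as one sample of a strongly convex stochastic problem. The proofs of all three theorems are in the appendices.

### 4.3 Lower Bound for $1<p<2$

**Theorem 2.** *Fix $1<p<2$ and $r\ge1$, and let $d\ge C\log(1/\epsilon)$. Every $r$-pass algorithm for (1) needs*
$$S\ \ge\ \frac{d^2\,\epsilon^{-1/r}}{\log^C(d/\epsilon)}$$
*bits, even on streams of $\mathrm{poly}(d/\epsilon)$ rows.*

The hard stream describes a random network with $r$ layers of width $M$, listed from output to input. The minimizer approximates the values of all the layers. Each layer shrinks the relevant scale of the loss by about $d/M$, so accuracy $\epsilon\approx(d/M)^r$ reveals the output. We show that computing the output in $r$ passes costs about $Md$ bits, the number of parameters in a layer.

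### 4.4 Lower Bound for Least Absolute Deviations

**Theorem 3.** *Let $p=1$ and $d\ge C\log(1/\epsilon)$. Every one-pass algorithm for (1) needs $\Omega\big(d^2\epsilon^{-2}/\log^5(d/\epsilon)\big)$ bits, even on streams of $\mathrm{poly}(d/\epsilon)$ rows.*

This matches Lewis weight sampling. For $p=1$, finding a minimizer in one pass is therefore as costly as preserving the entire loss function, up to logarithmic factors.

## 5 Conclusion

We determined the memory of streaming $\ell_p$ regression up to logarithmic factors, jointly in dimension and accuracy. The result covers every fixed number of passes for $1<p<2$, and one pass for $p=1$. Our bounds do not cover $p>2$, several passes at $p=1$, or dimensions below $\log(1/\epsilon)$. We have not optimized the logarithmic factors or the running time.

## Appendix

Notation introduced in an appendix is local to it. We use five published facts.

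- **(F1)** For any seminorm $N$ on $\mathbb R^n$, the Euclidean ball of radius $a$ is covered by $2\exp(Ca^2(\mathbb EN(Z))^2/b^2)$ balls of $N$-radius $b$, where $Z$ is standard Gaussian (Pajor & Tomczak-Jaegermann, 1986).
- **(F2)** Any law $\nu$ has a coupling $(V,V')$ with the standard Gaussian law $\mathcal N$ such that $\mathbb E\|V-V'\|_2^2\le2\,\mathrm{KL}(\nu\|\mathcal N)$ (Talagrand, 1996).
- **(F3)** For $1<p<2$, every $D$-dimensional subspace of $L_p$ embeds linearly in $\ell_p^N$ with distortion $1+\epsilon$ and $N=\mathrm{poly}(D/\epsilon)$ (Bourgain et al., 1989).
- **(F4)** An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$. A random sign matrix has norm at most $C(\sqrt a+\sqrt b)$ with probability at least $0.9$ (see Vershynin, 2018).
- **(F5)** A one-way message that lets the receiver guess a uniformly chosen bit of a uniform $N$-bit string with probability $0.57$ has length $\Omega(N)$ (Kremer et al., 1999).

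## A Analysis of ARC

### A.1 Accuracy of One Coreset

For $\rho\ge0$, let $\gamma(\rho;t)=(\rho^2+t^2)^{p/2}-\rho^p$. This function is even and convex in $t$, concave in $t^2$, and nonincreasing in $\rho$. Hence $\gamma(\rho;t)\le|t|^p$, and for $\lambda\ge1$,
$$\lambda^p\gamma(\rho;t)\le\gamma(\rho;\lambda t)\le\lambda^2\gamma(\rho;t),\qquad\gamma(\rho;t+u)\le4\gamma(\rho;t)+4\gamma(\rho;u).\tag{2}$$
Up to constant factors,
$$\phi(\rho+t)-\phi(\rho)-\phi'(\rho)t\ \asymp\ t^2(|\rho|+|t|)^{p-2}\ \asymp\ \gamma(|\rho|;t).\tag{3}$$
Indeed, the ratios are positive continuous functions of $t/\rho$, with finite positive limits at $0$ and $\pm\infty$.

Let $\gamma_i=\gamma(\bar\rho_i;\cdot)$, where $\bar\rho_i$ is the smallest anchor magnitude in the class of row $i$. Then $\gamma_i\asymp D_i$, and all rows of a class have the same $\gamma_i$.

**Lemma 4.** *Let $\gamma$ be a positive multiple of some $\gamma(\rho;\cdot)$. Let $U\subseteq\mathbb R^I$, with $|I|\le n$, be a subspace with orthogonal projection $\Pi$. Suppose $\Pi_{ii}\le\eta\le1/2$ for all $i\in O\subseteq I$. Put $B=\{t\in U:\sum_i\gamma(t_i)\le\Lambda\}$. For independent random signs $\sigma_i$, with probability at least $1-\delta$,*
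$$\sup_{t\in B}\Big|\sum_{i\in O}\sigma_i\gamma(t_i)\Big|\le C\eta^{1/6}\Gamma_0^{3/2}\Lambda,\qquad\Gamma_0=\log\frac{2n}{\eta\delta}.$$

*Proof.* Rescale so that $\Lambda=\gamma(1)=1$. Then $t^2\le\gamma(t)\le|t|$ on $[-1,1]$. So $B$ lies in the Euclidean unit ball, and $|t_i|\le\sqrt\eta$ for $t\in B$ and $i\in O$.

*Covering.* Fix $0<h\le1$ and let $\kappa=1/\gamma(h)\ge1$. Split $t\in B$ as $t'+t''$, where $t'$ contains the coordinates of magnitude above $h$. Then $t'$ has at most $\kappa$ nonzero entries. Since $\gamma(t)/t^2$ is nonincreasing in $|t|$, we also have $\|t''\|_2^2\le\kappa h^2$.

The seminorm $N(z)=\max_{i\in O}|(\Pi z)_i|$ satisfies $N(z)\le\sqrt\eta\|z\|_2$ and $\mathbb EN(Z)\le\sqrt{2\eta\ln2n}$. At $N$-radius $\sqrt\eta h$, cover the sparse vectors $t'$ by a volume argument and the vectors $t''$ by (F1). Because $t=\Pi t'+\Pi t''$, the set $B$ contains a $4\sqrt\eta h$-net in $\ell_\infty(O)$ of log-size at most $C\log(2n/h)/\gamma(h)$.

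*Summing over scales.* Let $a$ run through $\sqrt\eta/2,\sqrt\eta/4,\dots$, ending at the first value below $\eta/n$. Define
$$g_a(t)=\gamma\big(\min\{\max\{|t|,a\},2a\}\big)-\gamma(a).$$
Replacing $\gamma$ by $\sum_ag_a$ changes the sum in the lemma by at most $\eta$. Each $g_a$ takes values in $[0,3\gamma(a)]$ and is $4\gamma(a)/a$-Lipschitz. For $t\in B$, at most $1/\gamma(a)$ of the values $g_a(t_i)$ are nonzero.

Use the net with $h=\eta^{-1/3}a$. Moving $t$ to the net changes $\sum_{i\in O}\sigma_ig_a(t_i)$ by at most $32\eta^{1/6}$. The net has log-size at most $H=C\Gamma_0\eta^{1/3}/\gamma(a)$, and $H\ge C\Gamma_0$.

At each net point, $\sum_ig_a(t_i)^2\le9\gamma(a)$. By Hoeffding's inequality, with probability at least $1-2e^{-H}$ all the signed sums on the net have magnitude at most $6\sqrt{\gamma(a)H}\le C\eta^{1/6}\sqrt{\Gamma_0}$. Summing over the $O(\Gamma_0)$ scales completes the proof. ∎

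Now fix anchors with $O(\Gamma)$ classes, and let $U$ be the column span of $[A,\,b+\rho]$. Write $\Psi(t)=\sum_i\gamma_i(t_i)$ and $\Psi_w(t)=\sum_iw_i\gamma_i(t_i)$.

Let $x_*$ minimize $F$, and suppose $\Psi(t(x_*))\le\Delta$ with $\Delta>0$. Put $\Lambda=C_1\Delta$, where $C_1$ is a large constant fixed in Lemma 6. Call a coreset *good* if at most $C\Gamma$ rows reach level $L$ and
$$|\Psi_w(t)-\Psi(t)|\le\Delta/2\quad\text{for all }t\in U\text{ with }\Psi(t)\le4\Lambda.\tag{4}$$

**Lemma 5.** *We have $\mathbb Ew_i=1$ and $w_i\le2n$. A coreset is good with probability at least $1-1/(100rnk)$.*

*Proof.* Expose the coins one level at a time. The rows that enter level $l$, and those evicted from it, are determined by the coins of lower levels. Exposing level $l$ changes the weight of each evicted row from $2^l$ to $2^l(1+\sigma_i)$. The weights therefore form a martingale, bounded by $2^L\le2n$.

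Leverage scores sum to at most $d+1$, so an evicted row has score at most $\eta$ in its buffer. Adding rows only lowers scores. Its score among all rows of its class that enter level $l$ is thus also at most $\eta$.

As long as the accumulated error is at most $\Delta/2$, the current weighted sum is at most $8\Lambda$ on the set in (4). Apply Lemma 4 to each class and level, with function $2^l\gamma_i$, bound $8\Lambda$ and inverse polynomial $\delta$. The $O(\Gamma^2)$ errors total at most $C\Gamma^{7/2}\eta^{1/6}\Lambda$. This is at most $\Delta/2$ if the constant in $\eta$ is small.

Finally, a row reaches level $L$ only if its own $L$ coins all succeed. A Chernoff bound limits the number of such rows to $C\Gamma$. ∎

### A.2 Progress in One Pass

**Lemma 6.** *With probability at least $1-1/(4r)$, all $k$ coresets are good and $F(\hat x)-F_*\le C\Delta/k$.*

*Proof.* Let $\|\cdot\|$ be the norm on $U$ with unit ball $\{\Psi\le\Lambda\}$, and let $\mathcal D=\{x:\|t(x)\|\le1\}$. For a good $w$, put $h_w(t)=\sum_iw_iD_i(t_i)$ and $f_w(x)=\ell(x)+h_w(t(x))$.

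*Localization.* Let $t^*=t(x_*)$, and let $t=t(x)$ satisfy $\Psi(t)=\Lambda$. Optimality of $x_*$ gives $\ell(x)-\ell(x_*)=-\sum_iD_i'(t_i^*)(t_i-t_i^*)$. For $0<\theta<1$, convexity and (2) give
$$\theta D_i'(t_i^*)(t_i-t_i^*)\le D_i\big((1-\theta)t_i^*+\theta t_i\big)\le C\gamma_i(t_i^*)+C\theta^p\gamma_i(t_i).$$
Together with (4), this yields
$$f_w(x)-f_w(x_*)\ge c\Lambda-C\theta^{p-1}\Lambda-C\Delta/\theta .$$
The right side is positive if we first take $\theta$ small and then $C_1$ large. By convexity, every minimizer of an average of good $f_w$ lies in $\mathcal D$. A minimizer exists because $f_w$ depends only on $Ax$ and $A\mathcal D$ is compact.

*Lipschitz bound.* The convex function $h_w$ takes values in $[0,C\Lambda]$ on the ball of radius $2$. It is therefore $C\Lambda$-Lipschitz on the unit ball.

*Strong convexity.* Let $\|t\|\le1$ and $\|u\|=1$. The second derivative of $h_w$ in direction $u$ is at least $cQ$, where
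$$Q=\sum_iw_iu_i^2(|\rho_i|+|t_i|)^{p-2}.$$
If $|u_i|\ge|t_i|/8$, then (3) gives $\gamma_i(u_i)\le Cu_i^2(|\rho_i|+|t_i|)^{p-2}$. Otherwise $\gamma_i(u_i)\le\gamma_i(t_i)/8$. Hence
$$\Lambda/2\le\Psi_w(u)\le CQ+\Psi_w(t)/8\le CQ+\Lambda/4 .$$
Since $\phi'$ is absolutely continuous, $h_w$ is $c\Lambda$-strongly convex on the unit ball.

*Averaging.* Condition on all $k$ coresets being good. They remain independent and identically distributed. Let $\hat f=\frac1k\sum_sf_{w^s}$ and $\bar f=\mathbb E\hat f$. By Lemma 5, the conditional mean of each weight is within $1/k$ of $1$. So $|\bar f-F|\le C\Lambda/k$ on $\mathcal D$.

Replace $w^1$ by an independent copy, which gives $\hat f'$ with minimizer $\hat x'$. Put $\zeta=\|t(\hat x')-t(\hat x)\|$. Then
$$c\Lambda\zeta^2\le(\hat f-\hat f')(\hat x')-(\hat f-\hat f')(\hat x)\le C\Lambda\zeta/k,$$
so $\zeta\le C/k$. By exchangeability,
$$\mathbb E[\bar f(\hat x)-\hat f(\hat x)]=\mathbb E[h_{w^1}(t(\hat x'))-h_{w^1}(t(\hat x))]\le C\Lambda/k .$$
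Also $\mathbb E\hat f(\hat x)\le\bar f(x_*)$. Thus $\mathbb EF(\hat x)-F_*\le C\Lambda/k$, and Markov's inequality finishes the proof. ∎

### A.3 Proof of Theorem 1

An evicted row has leverage below $1$, so level $0$ always spans the rows seen so far. If $F_*=0$, the first pass therefore returns an exact solution.

Suppose $F_*>0$. We show that $F(\hat x)-F_*\le\epsilon^{j/r}F_*$ after pass $j$, provided the event of Lemma 6 holds in every pass. This happens with probability at least $3/4$.

In the first pass, $\Psi(t(x))=F(x)$, so Lemma 6 applies with $\Delta=F_*$. By (4), $\hat F\in[F_*/2,\,3F_*/2]$.

Assume the claim after pass $j<r$. Let $s_i$ and $\hat s_i$ be the residuals of $x_*$ and $\hat x$. Since $|\hat s_i|^p\le2F_*$, the new anchors satisfy
$$|z_i|\le Cn/\epsilon,\qquad|\rho_i-\hat s_i|\le C(\epsilon/n)F_*^{1/p}.$$
In particular, there are $O(\Gamma)$ classes. By (3) and (2),
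$$\gamma_i(s_i-\rho_i)\le C\gamma(|s_i|;\rho_i-s_i)\le C\gamma(|s_i|;\hat s_i-s_i)+C|\rho_i-\hat s_i|^p .$$
Because $\nabla F(x_*)=0$, (3) also gives $\sum_i\gamma(|s_i|;\hat s_i-s_i)\le C(F(\hat x)-F_*)$. So Lemma 6 applies to the next pass with $\Delta=C\epsilon^{j/r}F_*$, and the choice of $k$ completes the induction.

The state consists of the coresets and the integer vectors $\sum_i z_ia_i$ from all passes so far. These determine $\upsilon$ and every $\hat x$. There are $\tilde O(kd)$ stored rows of $\tilde O(d)$ bits each. The algorithm can abort whenever it exceeds this budget, since that occurs only on the failure event. ∎

## B Lower Bound for $1<p<2$

We begin with a bound that handles large $\epsilon$.

**Lemma 7.** *For every $p\ge1$ and any number of passes, $S\ge\lfloor d/2\rfloor^2-1$.*

*Proof.* Let $m=\lfloor d/2\rfloor$. For $\sigma\in\{0,1\}^{m\times m}$, stream the equations $x_1=1$, $x_{i+1}=2x_i$ for $i<m$, and $x_{m+l}=\sum_{i\le m}\sigma_{li}x_i$ for $l\le m$. Here $F_*=0$, so a valid output is exact and determines $\sigma$. For some fixing of its coins, the algorithm succeeds on $2/3$ of all $\sigma$. It has at most $2^S$ outputs. ∎

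### B.1 A Random Network

Let $M$ be even, with $M\ge m\ge C\log M$. For $y\in\mathbb R^m$, write $|y|=\|y\|_2/\sqrt m$. Put $\lambda^2=2\ln M$.

Choose $M/2$ vectors in $\{\pm\lambda/\sqrt m\}^m$ whose pairwise inner products have magnitude at most $\lambda^2/2$. List each twice, with phases $0$ and $\pi/2$. This gives pairs $(\xi_t,\theta_t)$ for $t\le M$. We also require that the matrix $\Xi$ with rows $\xi_t$ has norm at most $C\lambda\sqrt{M/m}$. Random signs meet both requirements with positive probability, by Hoeffding's inequality and (F4).

For $V\in\mathbb R^{M\times m}$ with rows $v_t$, and a function $g$, define
$$\alpha_t(y)=\langle\xi_t,y\rangle-\theta_t,\qquad T^g_V(y)=\sqrt{2/M}\,\sum_tg(\alpha_t(y))\,v_t,\qquad T_V=T_V^{\cos}.$$
We have $\sum_t\cos^2\alpha_t(y)=M/2$. So if $V$ is standard Gaussian, then $T_V(y)$ is standard Gaussian for each fixed $y$.

**Lemma 8.**

*(a) For every matrix $V$ and standard Gaussian $y$, $\;\mathbb E|T_V(y)|^2\le4\|V\|_F^2/(Mm)$.*

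*(b) Let $|g'|,|g''|\le3$, and let $V$ be standard Gaussian. With probability at least $1-1/M$, we have $\|V\|\le3\sqrt M$ and $T_V^g$ is $K$-Lipschitz on $\{\|y\|_2\le M^2\}$, where $K=C\log M$. For $g=\cos$, the Lipschitz bound holds on all of $\mathbb R^m$.*

*Proof.* (a) Distinct frequencies satisfy $\|\xi\pm\xi'\|_2^2\ge\lambda^2$. For them, $|\mathbb E\cos\alpha_t\cos\alpha_{t'}|\le e^{-\lambda^2/2}=1/M$. The two phases of one frequency are orthogonal. The Gram matrix of the features therefore has norm at most $2$, which gives (a).

(b) The Jacobian is $V^\top J(y)$, where $J(y)=\sqrt{2/M}\,\mathrm{diag}(g'(\alpha_t(y)))\,\Xi$. This matrix has rank at most $m$ and norm at most $C\lambda/\sqrt m$. By (F4), for fixed $y$,
$$\|V^\top J(y)\|\le C\lambda\sqrt{\log M}$$
except with probability $M^{-10m}$. Take a union bound over an $M^{-2}$-net of the ball, of size at most $(3M^4)^m$.

Also, $\|V\|\le3\sqrt M$ except with probability $e^{-M/2}$. On this event, moving to the nearest net point changes the Jacobian by at most $C\sqrt M\lambda^2M^{-2}\le1$.

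For $g=\cos$, the Jacobian has period $2\pi\sqrt m/\lambda$ in each coordinate, and the ball contains a full period cell. ∎

### B.2 Eliminating Passes

Player $0$ holds a standard Gaussian vector $V_0=y_0$. Players $j=1,\dots,r$ hold standard Gaussian matrices $V_j$. All inputs are independent. Set $y_j=T_{V_j}(y_{j-1})$. In each of $r$ rounds, the players speak publicly in the order $r,r-1,\dots,0$.

**Lemma 9.** *Suppose a transcript of $B$ bits determines $\hat y$ with $\Pr(|\hat y-y_r|\le0.1)\ge0.6$. Then $B\ge cMm/K^{2r}$.*

*Proof.* We may fix the coins. Let $\varrho(y,y')=\min\{1,|y-y'|\}$, and let $\mathcal W$ be the transportation distance with cost $\varrho$. Let $Z_j$ consist of $V_0,\dots,V_{j-1}$ and the first $j$ rounds. Define
$$\delta_j=\mathbb E\,\mathcal W\big(\mathrm{law}(y_j\mid Z_j),\,\mathcal N\big).$$
Then $\delta_0=0$.

Fix $j<r$. The inputs consistent with a transcript form a product set, so $V_j,\dots,V_r$ are independent given $Z_j$. Let $Y$ consist of $Z_j$ and the messages of players $r,\dots,j+1$ in round $j+1$. These messages depend only on $Z_j,V_{j+1},\dots,V_r$. Given $Y$, therefore, $V_j$ is independent of $V_{j+1}$ and has the same law as given $Z_j$.

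Moreover, $Z_{j+1}$ and $(Y,V_j)$ determine each other. Write $\nu_Y=\mathrm{law}(V_{j+1}\mid Y)$. It follows that
$$\delta_{j+1}=\mathbb E\,\tau_Y(y_j),\qquad\tau_Y(y)=\mathcal W\big(\mathrm{law}_{V\sim\nu_Y}(T_V(y)),\,\mathcal N\big).$$

Let $\mathcal B$ be the set of $V$ for which $T_V$ is not $K$-Lipschitz. Using the same $V$ at two inputs gives
$$\tau_Y(y)\le\tau_Y(y')+K\varrho(y,y')+\nu_Y(\mathcal B).$$
Given $Y$, integrate this over an optimal coupling of $y_j$ with a standard Gaussian $y'$. Since $\mathbb E\nu_Y(\mathcal B)\le1/M$,
$$\delta_{j+1}\le K\delta_j+1/M+\mathbb E\int\tau_Y\,d\mathcal N .$$

To bound the last term, use (F2) to couple $V\sim\nu_Y$ with a standard Gaussian $V'$. For each $y$, the vector $T_{V'}(y)$ has law $\mathcal N$. Lemma 8(a), applied to $V-V'$, gives
$$\int\tau_Y\,d\mathcal N\le\sqrt{8\,\mathrm{KL}(\nu_Y\|\mathcal N)/(Mm)} .$$
The expected divergence is the mutual information $I(V_{j+1};Y)$. This is at most $B$, because $Y$ consists of inputs independent of $V_{j+1}$ and at most $B$ bits. By Jensen's inequality and induction,
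$$\delta_r\le rK^r\Big(1/M+\sqrt{8B/(Mm)}\Big).$$

For large $m$, every ball of $|\cdot|$-radius $0.9$ has Gaussian measure at most $0.01$. Since $\hat y$ is a function of $Z_r$, we get $\mathbb E\varrho(\hat y,y_r)\ge0.89-\delta_r$. By assumption, this expectation is at most $0.5$, so $\delta_r\ge0.39$. Finally, $rK^r/M\le0.1$ for large $M$, and the lemma follows. ∎

### B.3 Expressing a Layer as a Regression Loss

**Lemma 10.** *For each $R\ge1$ there is a real function $\mu$ with $|\mu(s)|\le C(1+|s|/R)^{-4}$ such that $g=\phi'*\mu$ satisfies $|g'|,|g''|\le3$ and $|g(\alpha)-\cos\alpha|\le|\alpha|/R$.*

*Proof.* On $\omega>0$, the Fourier transform of the tempered distribution $\phi'$ is $\kappa(\omega)=-iC_p\sin(\pi p/2)\,\omega^{-p}$, with $C_p>0$. This is nonzero for $1<p<2$. Fix a smooth probability density $\chi$ supported in $[-\frac12,\frac12]$, and set
$$\mu(s)=\operatorname{Re}\int\frac{\chi(u)}{\kappa(1+u/R)}\,e^{i(1+u/R)s}\,du .$$
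This is a Schwartz function, and four integrations by parts give the stated decay. Its spectrum avoids $0$, so
$$g(\alpha)=\int\chi(u)\cos\big((1+u/R)\alpha\big)\,du .$$
The bounds on $g$ follow from this formula. ∎

Define
$$G(\alpha,\zeta)=\int\big|\alpha-s-\operatorname{sgn}(\mu(s))\,\zeta\big|^p\,|\mu(s)|\,ds .$$
Then $\partial_\zeta G(\alpha,0)=-g(\alpha)$ and $G(\alpha,0)\le CR(R^2+\alpha^2)$. Since $|s|^{p-2}$ is integrable near $0$ and bounded elsewhere,
$$0\le\partial_\zeta^2G\le C(\|\mu\|_\infty+\|\mu\|_1)\le CR .$$

Set
$$\beta=\frac1{pR^2}\sqrt{\frac m{2M}},\qquad E=\frac{pR^2\beta^2}2=\frac m{4pR^2M},$$
and define the loss of one layer by
$$H_V(y,x)=\frac1M\sum_tG\Big(\alpha_t(y),\,\frac{\beta\langle v_t,x\rangle}{\sqrt m}\Big)+R^2\big(1+\beta^2|x|^2\big)^{p/2}.$$
The last term is a constant multiple of $\mathbb E|Z_0+\beta\langle Z,x\rangle/\sqrt m|^p$ for standard Gaussian $(Z_0,Z)$. So $H_V$ is the $\ell_p$ regression loss of a positive measure on rows.

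**Lemma 11.** *Let $R\ge C\lambda^2$ and $\|V\|\le3\sqrt M$. Put $z=T_V^g(y)$.*

*(a) If $|y|\le3$, then $H_V(y,0)\le CR^3$.*

*(b) If $|z|\le3$ and $H_V(y,x)\le H_V(y,z)+O(E/R)$, then $|x-z|=O(R^{-1/2})$.*

*Proof.* Part (a) follows from $\frac1M\sum_t\alpha_t(y)^2\le C(1+\lambda^2|y|^2)$.

For (b), expand $H_V$ in $x$ around $0$, for $|x|\le4$. The linear term is
$$-\frac{\beta\langle z,x\rangle}{\sqrt{2Mm}}=-\frac{2E\langle z,x\rangle}m .$$
The remainder from $G$ is at most $CR\beta^2\|Vx\|_2^2/(Mm)=O(E/R)$. The last term of $H_V$ equals $R^2+E|x|^2+O(E\beta^2)$. Therefore
$$H_V(y,x)-H_V(y,z)=E|x-z|^2+O(E/R)\qquad\text{whenever }|x-z|\le1 .$$
This proves (b) in that range. If $|x-z|>1$, then by convexity the point of $[z,x]$ at distance $1$ from $z$ also satisfies the hypothesis. That is impossible for large $R$. ∎

### B.4 Proof of Theorem 2

Take $m=\lfloor d/(r+1)\rfloor$ and $R=C\log^{2r}(d/\epsilon)$, with $C$ large. Let $M$ be the largest even integer at most $m\epsilon^{-1/r}/(4pR^{10})$. If $M<m$, then $\epsilon^{-1/r}\le CR^{10}$ and Lemma 7 suffices. Otherwise the assumptions of Section B.1 hold.

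Put $W_j=R^{-4}(E/R^4)^{j-1}$. The choice of $M$ ensures $W_{r+1}\ge\epsilon$. For $x=(x_0,\dots,x_r)\in(\mathbb R^m)^{r+1}$, define
$$\mathcal F(x)=|x_0-y_0|^p+\sum_{j=1}^rW_jH_{V_j}(x_{j-1},x_j).$$
The first term is also a Gaussian average of regression losses. Each player knows one term.

With probability at least $0.95$, the following hold for all $j$:

- $|y_j|\le2$.
- The conclusion of Lemma 8(b) holds for $V_j$ and $g$.
- $|T^g_{V_j}(y_{j-1})-y_j|\le R^{-1/2}$.

For the last item, $V_j$ is independent of the standard Gaussian vector $y_{j-1}$. By Lemma 10, the expected square of the left side is at most $C\lambda^2/R^2$, and Markov's inequality applies. Assume these events from now on.

*A finite stream.* By (F3), each player replaces its term with $\mathrm{poly}(d/\epsilon)$ rows that preserve it everywhere within a factor $1\pm O(\epsilon)$. Evaluating the embedding at coordinate vectors shows that all entries are polynomially bounded.

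The Gaussian terms give $\mathcal F(x)^{1/p}\ge(1+\|x\|_1)/\mathrm{poly}(d/\epsilon)$. Rounding entries to a common inverse polynomial grid therefore costs another factor $1\pm O(\epsilon)$. A common rescaling makes them integers. Players pad to a fixed length with zero rows. A player with $\|V_j\|>3\sqrt M$ or $|y_0|>2$ uses only zero rows.

By Lemma 11(a), $\mathcal F(y_0,0,\dots,0)\le C/R\le1$. So a valid output $\hat x$ satisfies
$$\mathcal F(\hat x)\le\min\mathcal F+C\epsilon.\tag{5}$$

*The solution evaluates the network.* Let $e_j=|\hat x_j-y_j|$. By (5), $e_0^p\le C/R$, so $e_0\le CR^{-1/2}$. We show inductively that
$$e_j\le Ke_{j-1}+CR^{-1/2}.$$
By the choice of $R$, all the resulting bounds are below $0.1$.

Put $z=T^g_{V_j}(\hat x_{j-1})$. Then $|z-y_j|\le Ke_{j-1}+R^{-1/2}$, so $|z|\le3$. Compare $\hat x$ with
$$x'=(\hat x_0,\dots,\hat x_{j-1},z,0,\dots,0).$$
The terms of $\mathcal F$ with index below $j$ agree at the two points. The terms with index above $j$ are nonnegative at $\hat x$, and total at most $CR^3W_{j+1}$ at $x'$. Since $\epsilon\le W_{j+1}$, dividing (5) by $W_j$ gives
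$$H_{V_j}(\hat x_{j-1},\hat x_j)\le H_{V_j}(\hat x_{j-1},z)+CE/R .$$
Lemma 11(b) now yields $|\hat x_j-z|\le CR^{-1/2}$, which completes the induction.

*The protocol.* Stream the players' rows in the order $r,\dots,0$, and let each player announce the memory state after its rows. This is an $r$-round protocol with $B=r(r+1)S$. It finds $y_r$ within $0.1$ with probability at least $0.95\cdot\frac23>0.6$. Lemma 9 gives
$$S\ge\frac{cMm}{K^{2r}}\ge\frac{d^2\epsilon^{-1/r}}{\log^C(d/\epsilon)}.\qquad∎$$

## C Lower Bound for Least Absolute Deviations

### Proof of Theorem 3

Let $m$ be the largest power of $4$ at most $d/2$. Put $N_0=cm\epsilon^{-2}/\log^5(d/\epsilon)$. If $N_0<m$, Lemma 7 suffices. Otherwise let $N=2^k$ be the largest power of $4$ at most $N_0$. Then $N\ge m$, $k$ is even, and $k+m\le d$.

Alice holds a uniform table $v:\{0,1\}^k\to\{\pm1\}^m$. Bob holds a uniform address $q$ and wants a uniformly chosen coordinate of $v(q)$. For $i\in\{0,1\}^k$, define
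$$h_i=\frac1{\sqrt{Nm}}\sum_{q'}(-1)^{i\cdot q'}v(q'),\qquad\text{so that}\qquad\sum_i(-1)^{i\cdot q}h_i=\sqrt{N/m}\;v(q).$$

Given $v(q)$, the product $\langle h_i,v(q)\rangle$ equals $\pm\sqrt{m/N}$ plus $(Nm)^{-1/2}$ times a sum of $(N-1)m$ independent signs. Take $\beta=1/\lceil C\sqrt k\rceil$. By Hoeffding's inequality, with probability at least $0.99$,
$$\beta|\langle h_i,v(q)\rangle|\le\tfrac12\quad\text{for all }i.\tag{6}$$

Let $\theta=\beta/\sqrt{Nm}$. In the variables $(u,x)\in\mathbb R^k\times\mathbb R^m$, Alice and then Bob stream the rows of
$$F_A(u,x)=\frac1N\sum_i\sum_{s=0}^k\Big|\,i\cdot u-s+\tfrac12-(-1)^s\beta\langle h_i,x\rangle\Big|,$$
$$F_B(u,x)=(k+1)\|u-q\|_1+\theta\sum_{l=1}^m\big(|x_l-1|+|x_l+1|\big).$$
All entries are rational, with a common denominator of polynomial size.

The function $F_A$ is $(k+1)$-Lipschitz in $u$ for the $\ell_1$ norm. Hence $F=F_A+F_B$ satisfies $F(u,x)\ge F(q,x)$.

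Since $k$ is even, every integer $0\le z\le k$ satisfies
$$\sum_{s=0}^k(-1)^s\operatorname{sgn}\big(z-s+\tfrac12\big)=(-1)^z .$$
So the gradient of $F_A(q,\cdot)$ at $0$ is $-\theta v(q)$. By convexity,
$$F_A(q,x)\ge F_A(q,0)-\theta\langle v(q),x\rangle .$$
Under (6), no row changes sign between $x=0$ and $x=v(q)$, so equality holds at $v(q)$.

For $\sigma=\pm1$ we have $|t-1|+|t+1|-\sigma t\ge1+|t-\sigma|$, with equality at $t=\sigma$. Combining these inequalities gives
$$F(u,x)\ge F(q,v(q))+\theta\|x-v(q)\|_1,\qquad F_*=F(q,v(q))\le2(k+1)^2 .$$

A valid output therefore satisfies $\|\hat x-v(q)\|_1\le2\epsilon(k+1)^2/\theta$. This is at most $m/8$ by the choice of $N$, so at most $m/8$ coordinates of $\hat x$ have the wrong sign.

Bob thus recovers his bit from Alice's memory state with probability at least $0.99\cdot\frac23\cdot\frac78>0.57$. By (F5),
$$S=\Omega(Nm)=\Omega\big(d^2\epsilon^{-2}/\log^5(d/\epsilon)\big).\qquad∎$$
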